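# Sharp orders of tangency for complementarity constraints under the 2-regularity qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov showed that the tangent cone to a set defined by complementarity constraints is an explicit cone $H$, provided that 2-regular directions are dense in $H$. For $C^3$ constraints, we determine how far the $o(t)$ error in this description can be improved. The answer depends on the rank defect $d$ of the gradients of those constraint functions whose complementary variables are positive. Under their qualification, the distance from $z^*+th$ to the feasible set is $O(t^2)$, $O(t^{3/2})$ and $O(t^{7/6})$ for $d=0,1,2$, uniformly over unit vectors $h\in H$. For $d=2$ without degenerate complementarity pairs, it is $O(t^{5/4})$. All four exponents are sharp, and for $d\ge3$ no exponent greater than one is valid for all problems. We also find the sharp orders of the distance from feasible points to $z^*+H$, which require no qualification, and give an application to sufficient optimality conditions.

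**Key words.** complementarity constraints, tangent cone, 2-regularity, error bound, pencil of quadratic forms.

**AMS subject classifications.** 90C30, 90C31, 90C33.

## 1. Introduction

We study how closely the set

$$D:=\{(x,y)\in\mathbb R^n\times\mathbb R^m\mid g(x,y)\ge0,\ y\ge0,\ \langle g(x,y),y\rangle=0\}\tag{1.1}$$

is approximated by a cone near a point $z^*=(x^*,y^*)\in D$. Such sets are the feasible regions of mathematical programs with equilibrium constraints (MPEC). Throughout, $g$ is three times continuously differentiable near $z^*$.

As in Izmailov and Solodov [7], we eliminate the variables $y_i$ for which $g_i(z^*)>0$, since they vanish on $D$ near $z^*$. Thus $g(z^*)=0$, and the indices split into

$$I_0:=\{i\mid y_i^*=0\},\qquad I_g:=\{i\mid y_i^*>0\}.$$

Let $A_g$ be the Jacobian of $g_{I_g}$ at $z^*$. We call

$$d:=|I_g|-\operatorname{rank}A_g$$

the *defect*. Let $P_g$ be the orthogonal projector onto $(\operatorname{Im}A_g)^\perp\cong\mathbb R^d$, and put $q(h):=\frac12P_g\,g_{I_g}''(z^*)[h]^2$. The cone introduced in [7] is

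$$H:=\{h=(u,v)\mid \min\{v_i,\langle\nabla g_i(z^*),h\rangle\}=0,\ i\in I_0;\ \ A_gh=0;\ \ q(h)=0\}.$$

Let $K$ be the set of $h\in H$ with respect to which the mapping with components $y_ig_i$, $i\in I_0$, and $g_i$, $i\in I_g$, is 2-regular. By [7, Section 3], this means that the rows of $A_g+q'(h)$ and the vectors

$$v_i\nabla g_i(z^*)+\langle\nabla g_i(z^*),h\rangle\nabla y_i,\qquad i\in I_0,$$

are linearly independent. The constraint qualification of [7] is

$$\operatorname{cl}K=H.\tag{1.2}$$

It is weaker than the piecewise Mangasarian–Fromovitz condition. By [7, Corollary 3.2], it implies that $\operatorname{dist}(z^*+th,D)=o(t)$ for each $h\in H$.

We ask for the largest exponents in the estimates

$$\operatorname{dist}(z-z^*,H)\le M\|z-z^*\|^{\alpha}\quad\text{for } z\in D\text{ near }z^*,\tag{1.3}$$

$$\operatorname{dist}(z^*+h,D)\le M\|h\|^{\beta}\quad\text{for small }h\in H.\tag{1.4}$$

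The constant $M$ and the neighborhoods may depend on the problem. We prove that the best exponents, over all dimensions $n$ and $m$, are as follows.

| Class of problems | $\alpha$, with no qualification | $\beta$, under (1.2) |
|---|---|---|
| $d=0$ | $2$ | $2$ |
| $d=1$ | $3/2$ | $3/2$ |
| $d=2$, $I_0=\emptyset$ | $5/4$ | $5/4$ |
| $d=2$, $I_0\ne\emptyset$ | $5/4$ | $7/6$ |
| any fixed $d\ge3$ | none above $1$ | none above $1$ |

Along a fixed 2-regular direction, the order $t^2$ belongs to the classical theory [1, 14, 6]. Our difficulty is that (1.2) allows regularity to degenerate as the direction approaches $H\setminus K$. Metric subregularity of the constraints, for which [4, 2] give criteria, also yields the order $t^2$. However, (1.2) implies no Hölder error bound for $D$ at all (Example 4.1).

The closest quantitative results concern error bounds for quadratic systems. Luo and Sturm [13] obtained the exponent $1/2$ for one quadratic equation with linear inequalities. This and Hoffman's bound [5] already give (1.3) for $d\le1$. Exponents of the form $2^{-k}$ govern convex quadratic inequalities [15], and Jiang and Li [8] obtained $1/4$ for the trust region subproblem. The exponents for general polynomial systems in [12] deteriorate with the dimension.

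These results suggest that $\alpha=\beta=1+2^{-d}$. The table shows that this pattern breaks in two ways. When $d=2$, a single degenerate complementarity pair can lower $\beta$ to $7/6$. When $d=3$, there is no dimension-free exponent. Along the way, we prove the error bound with exponent $1/4$ for two arbitrary quadratic equations on a polytope.

Section 2 develops the required facts about pairs of quadratic forms. Section 3 establishes the table, and Section 4 treats optimality conditions.

A few words on notation. We write $\mathcal B(w,\delta)$ for a closed Euclidean ball. For a symmetric matrix $A$, we put $A[w,w']:=\langle Aw,w'\rangle$ and $A[w]^2:=A[w,w]$. Indices of sequences are suppressed. The relation $a\lesssim b$ means that $a\le Mb$ with $M$ independent of the term of the sequence, or of the point, under consideration.

## 2. Elements of the theory of two quadratic forms

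In this section, $C$ is a polyhedral cone in a Euclidean space $X$. We begin with the example responsible for the exponent $7/6$.

**Example 2.1.** In the variables $(u,a,v,b,s)$, let

$$q_1:=us-2ab+v^2,\qquad q_2:=vs-b^2-s^2.$$

Suppose that $u>0$, $v\ge0$ and $q_1=0$. Maximizing first over $b$ and then over $v\ge0$, we obtain

$$q_2\le\frac{2abv-v^3}{u}-b^2\le\frac{a^2v^2}{u^2}-\frac{v^3}{u}\le\frac{4a^6}{27u^4}.\tag{2.1}$$

So near $(1,0,0,0,0)$, the form $q_2$ can increase at most like the sixth power of the distance. The last inequality needs the sign restriction on $v$.

We shall show that two forms cannot behave worse than this. Call a mapping $q$ *$\rho$-solvable* on a set $Y$ if $q+e$ has a zero in $Y$ for every continuous $e$ with $\|e(w)\|_\infty\le\rho$ on $Y$. By the Poincaré–Miranda theorem [10], a continuous pair $(q_1,q_2)$ is $\rho$-solvable on $Y$ if there is a continuous $\chi:[-1,1]^2\to Y$ such that

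$$\pm q_i(\chi(s))\ge\rho\quad\text{whenever }s_i=\pm1,\qquad i=1,2.\tag{2.2}$$

Also, diagonalization shows that every quadratic form $f$ satisfies

$$|f(w)|\lesssim\|\nabla f(w)\|^2.\tag{2.3}$$

**Lemma 2.1.** *Let $A$ and $B$ be symmetric matrices, where $A$ has at most one positive eigenvalue. Consider a sequence of numbers $\theta\to0$ and a bounded sequence of vectors $w$ such that*

$$B[w]^2=0,\qquad \tau:=|A[w]^2|>0,\qquad \eta:=\|(A+\theta B)w\|=o(\tau^{3/4}).$$

*Then the following statements hold along a subsequence.*

1. *$\eta\gtrsim\tau^{5/6}$.*
2. *$\operatorname{dist}(w,W)=o(\tau^{1/4})$ for a fixed subspace $W$ on which both forms vanish.*
3. *For some $c>0$, the pair $(A[\cdot]^2,B[\cdot]^2)$ is $c\delta^3$-solvable on $\mathcal B(w,3\delta)$ whenever $\tau^{1/4}\le\delta\le1$.*

*Proof.* We may assume that $\operatorname{Ker}A\cap\operatorname{Ker}B=\{0\}$. Otherwise, project onto the orthogonal complement of this subspace, and add the subspace to $W$ at the end.

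*Step 1: the pencil.* By Rellich's theorem [9, Chapter II], near $\theta=0$ the matrix $A+\theta B$ has analytic eigenvalues $\mu_i(\theta)$ and an analytic orthonormal basis of eigenvectors $e_i(\theta)=\sum_pe_{ip}\theta^p$. Write $\mu_i(\theta)=\nu_i\theta^{k_i}+\cdots$ with $\nu_i\neq0$, and put $k_i=\infty$ if $\mu_i\equiv0$. The eigenvalue equations give

$$(\theta-\theta')B[e_i(\theta),e_j(\theta')]=(\mu_i(\theta)-\mu_j(\theta'))\langle e_i(\theta),e_j(\theta')\rangle,$$

$$(\theta-\theta')A[e_i(\theta),e_j(\theta')]=(\theta\mu_j(\theta')-\theta'\mu_i(\theta))\langle e_i(\theta),e_j(\theta')\rangle.$$

For $i\ne j$, the inner product on the right is divisible by $\theta-\theta'$. For $i=j$, its constant term is one. Comparing coefficients, we obtain the usual Jordan chain relations for a symmetric pencil (cf. [11]):

$$\begin{aligned}
&A[e_{ip},e_{jr}]=B[e_{ip},e_{jr}]=0&&\text{if } i\ne j,\ p<k_i,\ r<k_j,\\
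&A[e_{ip},e_{ir}]=0&&\text{if }p+r<k_i,\\
&A[e_{ip},e_{ir}]=-\nu_i&&\text{if }p+r=k_i,\ p,r\ge1,\\
&B[e_{ip},e_{ir}]=0&&\text{if }p+r<k_i-1,\\
&B[e_{ip},e_{ir}]=\nu_i&&\text{if }p+r=k_i-1.
\end{aligned}\tag{2.4}$$

We claim that

$$\text{if }3\le k_i<\infty,\text{ then }k_i\le4\text{ and }k_j\le2\text{ for all }j\ne i.\tag{2.5}$$

Indeed, the Gram matrix of $A$ on $e_{i1},\dots,e_{i,k_i-1}$ is antitriangular and nonsingular. It has a zero principal block of size $\lfloor(k_i-1)/2\rfloor$, and therefore at least that many positive eigenvalues. Different such families are $A$-orthogonal. Hence $k_i\le4$, and no other finite order exceeds two.

Suppose that $k_j=\infty$. Choose $v$ in the span of the $i$th family with $A[v]^2>0$. The form $A$ is negative semidefinite on the $A$-orthogonal complement of $v$. This complement contains $e_{j1}$, and $A[e_{j1}]^2=0$, so $Ae_{j1}=0$. The eigenvalue equation now gives $Ae_{j0}=0$ and $Be_{j0}=-Ae_{j1}=0$. This contradicts our assumption on the kernels and proves (2.5).

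*Step 2: the significant eigenvalues.* Since $\tau\le\eta\|w\|$, we have $\tau\to0$. Put $\xi_i:=\langle w,e_i(\theta)\rangle$ and $T_i:=\mu_i(\theta)\xi_i^2$. Then

$$\Big|\sum_iT_i\Big|=\tau,\qquad|\mu_i\xi_i|\le\eta.$$

Differentiate the identity $(A+\theta B)[w]^2=\sum_i\mu_i\xi_i^2$ in $\theta$, with $w$ fixed, and multiply by $\theta$. Since $B[w]^2=0$ and $\theta\mu_i'=(k_i+O(\theta))\mu_i$ for finite $k_i$, we get

$$\Big|\sum_{k_i<\infty}k_iT_i\Big|\lesssim|\theta|\,\eta\,\|w\|.\tag{2.6}$$

Pass to a subsequence along which each $T_i$ satisfies either $T_i=o(\tau)$ or $|T_i|\gtrsim\tau$. Call $i$ *significant* in the second case. At least one index is significant. For such an index, the inequalities $|T_i|\lesssim|\mu_i|$ and $|\mu_iT_i|\le\eta^2$ show that $1\le k_i<\infty$, $\theta\neq0$, and

$$\tau\lesssim|\theta|^{k_i}\lesssim\eta^2/\tau=o(\tau^{1/2}).\tag{2.7}$$

Suppose that all significant indices have the same order. Then (2.6) gives $\tau\lesssim|\theta|\eta\|w\|$, whence $|\theta|/\tau^{1/4}\to\infty$. By (2.7), the common order is at least three. By (2.5), there is just one significant index $i$, its order is at most four, and all other orders are at most two. Thus $|T_i|\lesssim\tau$, and

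$$|\xi_i|\lesssim\tau^{1/2}/\theta^2,\qquad|\xi_j|\lesssim\eta/\theta^2\lesssim\tau^{1/2}/\theta^2\quad(j\ne i).$$

It follows that $\tau\lesssim|\theta|\eta\|w\|\lesssim\eta\tau^{1/2}/|\theta|=o(\tau)$, a contradiction.

So there are significant indices $i,j$ with $k_j<k_i$. From (2.7), $|\theta|^{k_j}=o(|\theta|^{k_i/2})$, which means that $k_i<2k_j$. Together with (2.5), this forces

$$k_j=2,\qquad k_i=3.$$

Consequently, (2.7) yields

$$\tau^{1/3}\lesssim|\theta|\lesssim\eta/\tau^{1/2}=o(\tau^{1/4}),\tag{2.8}$$

and the first assertion follows.

*Step 3: the remaining assertions.* Let $W:=\operatorname{span}\{e_{l0}\mid k_l\ge2\}$. Then $W\subset\operatorname{Ker}A$, and $B$ vanishes on $W$ by (2.4). If $k_l\le1$, then $|\xi_l|\lesssim\eta/|\theta|$. Hence, by (2.8),

$$\operatorname{dist}(w,W)\lesssim|\theta|+\eta/|\theta|=o(\tau^{1/4}).$$

Now let $\tau^{1/4}\le\delta\le1$. For all late terms we can choose $\bar w\in W\cap\mathcal B(w,2\delta)$ such that $\sigma:=\langle\bar w,e_{i0}\rangle$ satisfies $|\sigma|\ge\delta$. Changing the sign of $e_i(\cdot)$ if necessary, assume that $\sigma\ge\delta$. By (2.4), the values of the two forms at $\bar w+ae_{i1}+be_{i2}$, divided by $\nu_i$, are

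$$-2ab+O(b^2)\qquad\text{and}\qquad2\sigma b+a^2+O(|ab|+b^2).$$

Fix a small $\varepsilon>0$ and put $r:=\varepsilon\delta$. For $s\in[-1,1]^2$, take

$$a=rs_1,\qquad b=-\frac{r^2}{2\sigma}\Big(s_1^2-\frac{s_2}2\Big).$$

Then $|b|\le r^2/\sigma\le\varepsilon r$, and the two values become

$$\frac{r^3}{\sigma}\Big(s_1\big(s_1^2-\tfrac{s_2}2\big)+O(\varepsilon)\Big)\qquad\text{and}\qquad r^2\Big(\frac{s_2}2+O(\varepsilon)\Big).$$

Since $\sigma$ is bounded, (2.2) holds with $\rho\gtrsim\delta^3$. For small $\varepsilon$, all the points used lie in $\mathcal B(w,3\delta)$. ∎

The hypothesis on the eigenvalues of $A$ will come from second-order necessary optimality conditions.

**Lemma 2.2.** *Let $f_1,f_2$ be quadratic forms and $\varphi:=\min\{f_1,f_2\}$. Consider a bounded sequence of points $w\in C$ and a sequence of $C^2$ functions $\pi$, where $w$ is a local maximizer of $\varphi-\pi$ on $C$. Suppose that*

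$$\tau:=|\varphi(w)|>0,\qquad\nabla\pi(w)=o(\tau^{3/4}),\qquad\nabla^2\pi(w)\to0.$$

*Then the following statements hold along a subsequence.*

1. *$\|\nabla\pi(w)\|\gtrsim\tau^{5/6}$.*
2. *The distance from $w$ to $C\cap\{f_1=f_2=0\}$ is $o(\tau^{1/4})$.*
3. *If $C=X$, then for some $c>0$ the pair $(f_1,f_2)$ is $c\delta^3$-solvable on $\mathcal B(w,3\delta)$ whenever $\tau^{1/4}\le\delta\le1$.*

*Proof.* We may assume that all $w$ lie in the relative interior of one face of $C$. Restrict all functions to the linear span of this face. There $w$ is an unconstrained local maximizer, so

$$\nabla\pi(w)=(1-\lambda)\nabla f_1(w)+\lambda\nabla f_2(w),\qquad\lambda\in[0,1],$$

where only forms attaining the minimum have positive weight.

If $\nabla\pi(w)$ were the gradient of one such form infinitely often, (2.3) would give $\tau=o(\tau^{3/2})$. This is impossible, as $\tau$ is bounded. Hence, eventually, $f_1(w)=f_2(w)$ and $\nabla f_1(w)\ne\nabla f_2(w)$.

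Thus $w$ locally maximizes $f_1-\pi$ on the hypersurface $\{f_1=f_2\}$, which is regular at $w$. So the Hessian of $(1-\lambda)f_1+\lambda f_2-\pi$ is negative semidefinite on a hyperplane. Along a subsequence $\lambda\to\bar\lambda$, and the matrix $A$ of $(1-\bar\lambda)f_1+\bar\lambda f_2$ has at most one positive eigenvalue.

Apply Lemma 2.1 with $B$ the matrix of $f_2-f_1$ and $\theta:=\lambda-\bar\lambda$. The first assertion is immediate. The second follows from Hoffman's bound, which gives $\operatorname{dist}(w,C\cap W)\lesssim\operatorname{dist}(w,W)$ for $w\in C$. The third holds because the two pairs of forms differ by an invertible linear transformation. ∎

For a single form, we need a continuous way of increasing its value.

**Lemma 2.3.** *For each quadratic form $f$ there is $M>0$ with the following property. For every $\rho>0$, there is a continuous mapping of $C\cap\{f>0\}$ into $C\cap\{f\ge\rho\}$ which fixes the points of the latter set and moves no point by more than $M\sqrt\rho$.*

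*Proof.* Let $w\in C$ with $f(w)>0$, and let $E$ be the span of the smallest face containing $w$. Apply (2.3) on $E$. There is a unit vector of $E$ along which the derivative of $\sqrt f$ at $w$ exceeds a constant $c>0$. Since there are finitely many faces, $c$ can be taken independent of $w$. Near $w$, this vector satisfies the same inequality and is tangent to every face that it meets.

A partition of unity gives a smooth vector field near $C\cap\{f>0\}$ which has norm at most one, is tangent to the faces, and increases $\sqrt f$ at rate at least $c$. Its forward trajectories stay in $C\cap\{f>0\}$. Follow each of them until $f\ge\rho$. The stopping time is continuous and at most $\sqrt\rho/c$. ∎

Now let $q:X\to\mathbb R^d$ consist of $d\in\{1,2\}$ quadratic forms, and put $Z:=C\cap q^{-1}(0)$. The next two proofs use smooth test functions, in the manner of the Borwein–Preiss variational principle [3].

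**Proposition 2.4.** *For $w\in C$ with $\|w\|\le2$, we have $\operatorname{dist}(w,Z)\lesssim\|q(w)\|^{1/2^d}$.*

*Proof.* Put $k:=2^d$. If the assertion fails, there is a sequence $w_0\in C$, $\|w_0\|\le2$, with $\delta:=\frac12\operatorname{dist}(w_0,Z)\in(0,1]$ and $\|q(w_0)\|=o(\delta^k)$.

Let $b(w):=\delta-\|w-w_0\|^2/\delta$. As $q$ has no zero in $C\cap\mathcal B(w_0,\delta)$, the ratio $\|q\|_\infty/b^k$ attains its minimum $\gamma>0$ over $C\cap\{b>0\}$ at some point $w$. Evaluation at $w_0$ shows that $\gamma\to0$.

The point $w$ locally maximizes $-\|q\|_\infty-\pi$ on $C$, where $\pi:=-\gamma b^k$. With $\tau:=\|q(w)\|_\infty=\gamma b(w)^k$, we have

$$\|\nabla\pi(w)\|\le2k\gamma^{1/k}\tau^{1-1/k},\qquad\|\nabla^2\pi(w)\|\lesssim\gamma.$$

For $d=1$, this contradicts (2.3) on the span of the smallest face containing $w$.

For $d=2$, the function $-\|q\|_\infty$ equals $\min\{\pm q_1,\pm q_2\}$ near $w$, with signs that are fixed along a subsequence. Lemma 2.2 gives $\delta\le\operatorname{dist}(w,Z)=o(\tau^{1/4})=o(\delta)$, a contradiction. ∎

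By homogenization, the exponent $1/4$ also holds for any two quadratic equations that have a common solution in a polytope. Next we consider the persistence of zeros under perturbation, where the exponent is different.

**Proposition 2.5.** *Let $\kappa=2$ if $d=1$. If $d=2$, let $\kappa=4$ when $C=X$ and $\kappa=6$ otherwise. There is $c>0$ such that $q$ is $c\delta^\kappa$-solvable on $C\cap\mathcal B(\bar w,5\delta)$ for every $\delta\in(0,1]$ and every unit vector $\bar w\in Z\cap\operatorname{int}C$ at which $q'(\bar w)$ is surjective.*

*Proof.* Let $d=1$. Arbitrarily near $\bar w$ there are points of $C$ with $q>0$ and with $q<0$. Apply Lemma 2.3 to $\pm q$ with $\rho=c\delta^2$, and use the intermediate value theorem on the segment joining the two resulting points.

Let $d=2$, and suppose that the assertion fails. Then there are sequences $\bar w$, $\delta$ and $\gamma\downarrow0$ for which $q$ is not $\rho$-solvable on $C\cap\mathcal B(\bar w,5\delta)$, where $\rho:=(\gamma\delta)^\kappa$.

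Put $(f_1,f_2,f_3,f_4):=(q_1,q_2,-q_1,-q_2)$ and $\varphi_i:=\min\{f_i,f_{i+1}\}$, with indices taken modulo four. Since $q$ is a submersion at $\bar w$, the boundary of a small square centered at zero lifts to a closed path in $C\cap\mathcal B(\bar w,\delta)$. This path consists of four arcs, with $f_i>0$ on the $i$th arc. Let $p_i$ be the common endpoint of arcs $i$ and $i+1$. Let $U_i$ be the path component of $p_i$ in

$$C\cap\mathcal B(p_i,\delta)\cap\{\varphi_i>0\}.$$

Suppose that each $U_i$ contains a point $p_i'$ with $\varphi_i(p_i')\ge\rho$. Prolong the $i$th arc within $U_{i-1}$ and $U_i$ so that it joins $p_{i-1}'$ to $p_i'$. The form $f_i$ stays positive on it. Lemma 2.3 moves this arc into $C\cap\{f_i\ge\rho\}$ and keeps its endpoints fixed.

Eventually $M\sqrt\rho\le\delta$, so the new closed path lies in the convex set $C\cap\mathcal B(\bar w,3\delta)$. It therefore extends to a mapping of the square into that set which satisfies (2.2). This contradicts the choice of the sequences.

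Hence, along a subsequence, $\varphi_i<\rho$ on $U_i$ for a fixed $i$, which we now drop from the notation. Maximize

$$\varphi^{1/\kappa}-\gamma\|\cdot-p\|^2/\delta$$

over $\operatorname{cl}U$. The maximum value $a$ is positive, because $\varphi(p)>0$. At a maximizer $w$ we thus have $\tau:=\varphi(w)>0$, so $w\in U$. Moreover,

$$\gamma\|w-p\|^2/\delta<\tau^{1/\kappa}<\gamma\delta,$$

so $\|w-p\|<\delta$. Therefore $w$ locally maximizes $\varphi-\pi$ on $C$, where $\pi:=(a+\gamma\|\cdot-p\|^2/\delta)^\kappa$. Direct differentiation gives

$$\|\nabla\pi(w)\|\le2\kappa\gamma\,\tau^{1-1/\kappa},\qquad\|\nabla^2\pi(w)\|\lesssim\gamma^\kappa.$$

For $\kappa=6$, this contradicts the first assertion of Lemma 2.2. For $\kappa=4$ and $C=X$, the third assertion makes $q$ $c\delta^3$-solvable on $\mathcal B(w,3\delta)\subset\mathcal B(\bar w,5\delta)$. Since eventually $\rho\le c\delta^3$, this is again a contradiction. ∎

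The constant $c$ does not depend on how close $q'(\bar w)$ is to losing rank, or on how close $\bar w$ is to the boundary of $C$. This is what allows us to pass from $K$ to its closure.

## 3. Orders of tangency for MPEC

We first record the branch structure of $D$. For a partition $(R,Q)$ of $I_0$, put

$$G:=(y_R,\ g_Q,\ (I-P_g)g_{I_g}),\qquad J:=(g_R,\ y_Q),\qquad\Psi:=P_g\,g_{I_g},$$

where $G$ takes values in $\mathbb R^{|I_0|}\times\operatorname{Im}A_g$. Near $z^*$, the set $D$ is the union of the branches $\{G=0,\ J\ge0,\ \Psi=0\}$. Also,

$$\Psi(z^*+h)=q(h)+O(\|h\|^3).\tag{3.1}$$

With each branch associate

$$X:=\operatorname{Ker}G'(z^*),\qquad C:=\{h\in X\mid J'(z^*)h\ge0\},\qquad Z:=C\cap q^{-1}(0).$$

Then $H$ is the union of the cones $Z$. If $I_0=\emptyset$, there is one branch and $C=X$.

For $h\in K$, none of the rows in the definition of 2-regularity vanishes. So exactly one of $v_i$ and $\langle\nabla g_i(z^*),h\rangle$ is positive for each $i\in I_0$. It follows that $h\in K$ if and only if, for some branch,

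$$h\in Z,\qquad J'(z^*)h>0,\qquad G'(z^*)\text{ and }q'(h)|_X\text{ are surjective}.\tag{3.2}$$

**Theorem 3.1.** *Let $g$ be $C^3$ near $z^*\in D$, let $d\le2$, and take $\alpha,\beta$ from the table in Section 1.*

1. *Estimate (1.3) holds.*
2. *The inequality in (1.4) holds for all small $h\in\operatorname{cl}K$. In particular, (1.2) implies (1.4).*

*Proof.* There are finitely many branches, so it suffices to find constants for each of them.

Let $z^*+h$ belong to a branch, with $t:=\|h\|>0$ small. Then $h$ violates the linear constraints defining $C$ by $O(t^2)$. Hoffman's bound gives $\tilde h\in C$ with $\|\tilde h-h\|=O(t^2)$. This proves the first assertion for $d=0$. For $d=1,2$, relation (3.1) gives $q(\tilde h/t)=O(t)$. Proposition 2.4 then yields $\operatorname{dist}(\tilde h,Z)=O(t^{1+1/2^d})$, as required.

For the second assertion, fix a branch for which some vector satisfies (3.2). By the implicit function theorem, the set $\{G=0\}$ has a smooth local parametrization

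$$\zeta(\xi)=z^*+\xi+O(\|\xi\|^2),\qquad\xi\in X.$$

For some $M_0$, we have $J(\zeta(\xi))\ge J'(z^*)\xi-M_0\|\xi\|^2$ componentwise. Fix $p\in X$ with $J'(z^*)p\ge1$ componentwise. For $w\in C$ with $\|w\|\le6$, put

$$z_t(w):=\zeta(tw+49M_0t^2p).$$

For small $t>0$, the argument of $\zeta$ has norm at most $7t$. Hence $G(z_t(w))=0$ and $J(z_t(w))\ge0$. By (3.1),

$$t^{-2}\Psi(z_t(w))=q(w)+e_t(w),$$

where $e_t$ is continuous and $\|e_t(w)\|_\infty\le M_1t$ for a constant $M_1>0$.

Let $h$ be a unit vector satisfying (3.2). If $d=0$, then $z_t(h)$ is feasible and lies within $O(t^2)$ of $z^*+th$. Otherwise, apply Proposition 2.5 with $\delta:=(M_1t/c)^{1/\kappa}$. It gives $w\in C\cap\mathcal B(h,5\delta)$ with $\Psi(z_t(w))=0$. Thus

$$\operatorname{dist}(z^*+th,D)\le5t\delta+O(t^2)\lesssim t^{1+1/\kappa}=t^\beta.$$

Neither the constant nor the range of $t$ depends on $h$. By continuity of the distance, the estimate extends to all unit vectors of $\operatorname{cl}K$. ∎

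**Theorem 3.2.** *In each of the first four rows of the table, neither exponent can be increased, even for polynomial $g$ of degree at most three. For every $d\ge3$ and every integer $N\ge2$, there are two such polynomial problems with defect $d$ and $I_0=\emptyset$ with the following properties. In the first, (1.3) fails for all $\alpha>1+\frac1{2N}$. In the second, (1.2) holds and (1.4) fails for all $\beta>1+\frac1{2N}$.*

*Proof.* For $d=0$, take $g(x,y)=y-1-x^2$ and $z^*=(0,1)$. The remaining cases are Examples 3.1–3.3 below.

Each example is written as a system of $d$ equations in a vector $w$, containing only quadratic and cubic terms. Some coordinates of $w$ may be restricted to be nonnegative. Such a system is put into the form (1.1) as follows.

- A restricted coordinate is written as $x_j+y_j$, with $g_j:=x_j$ and $j\in I_0$.
- The $d$ equations become the components $g_i$, $i\in I_g$, and $d$ of the unrestricted coordinates are written as $y_i-1$, $i\in I_g$.
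- All other coordinates are components of $x$.

The point $z^*$ corresponds to $w=0$. Here $A_g=0$, so the defect is $d$. The linear mapping $z-z^*\mapsto w$ preserves norms on $H$ and, locally, on $D-z^*$. Lower bounds for distances in $w$ therefore carry over to $z$, up to a constant.

The cone $H$ corresponds to the system without its cubic terms. By (3.2), a direction is 2-regular exactly when its restricted coordinates are positive and the quadratic equations have independent gradients there.

**Example 3.1.** For $\varepsilon=\pm1$, consider the two systems

$$a^2-\varepsilon b^2=u^3\qquad\text{and}\qquad ub=a^2,\quad b^2-\varepsilon s^2=u^3,$$

with defects one and two, and with no sign restrictions.

Let $\varepsilon=1$. In both cones, the points with $b\ne0$ are 2-regular, and the other points form the $u$-axis. Nonzero points of this axis are limits of points with $a=b\neq0$ in the first cone, and of points with $b=s=a^2/u\ne0$ in the second. So (1.2) holds. Solutions with $u>0$ satisfy $|a|\ge u^{3/2}$ and $|a|\ge u^{5/4}$, respectively. Taking $h$ along the positive $u$-axis shows that these values of $\beta$ cannot be increased.

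Let $\varepsilon=-1$. Both cones now equal the $u$-axis. The solutions $(u,a,b)=(t,t^{3/2},0)$ and $(u,a,b,s)=(t,t^{5/4},t^{3/2},0)$ show that $\alpha$ cannot be increased. Adding a restricted coordinate that enters no equation gives the same conclusion with $I_0\neq\emptyset$.

**Example 3.2.** With the forms of Example 2.1, consider

$$us=2ab-v^2,\qquad vs-b^2-s^2=u^3,\qquad v\ge0.$$

Here $n=m=3$, $d=2$ and $|I_0|=1$.

At a point of the cone with $s\ne0$, we have $v>0$ and $s>0$. The Jacobian of $(q_1,q_2)$ with respect to $(u,v)$ has determinant $s^2$, so this point is 2-regular.

If $s=0$, then $b=v=0$. When $a\neq0$, put $\lambda:=u/(2a)$. For $\sigma>0$, the points with the same $a$ and with

$$(v,b,s)=\sigma(1+\lambda^2,\lambda,1),\qquad u_\sigma=u-\sigma(1+\lambda^2)^2\tag{3.3}$$

lie in the cone, are 2-regular, and tend to the given point as $\sigma\downarrow0$. Points with $a=0$ are limits of those with $a\ne0$. Thus (1.2) holds.

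By (2.1), every solution with $u>0$ satisfies $|a|\ge u^{7/6}$. For $h$ along the positive $u$-axis, it follows that $\operatorname{dist}(z^*+th,D)\gtrsim t^{7/6}$.

**Example 3.3.** For $\varepsilon=\pm1$, consider the following three equations in $(u,s,a_0,\dots,a_N)$:

$$\sum_{i=0}^{N-1}a_i^2=u^2,\qquad\sum_{i=1}^Na_{i-1}a_i=us,\qquad\sum_{i=1}^Na_i^2=s^2+\varepsilon\Big(\frac{a_N^2}4-u^3\Big).$$

For $u\ne0$ and $\sigma:=s/u$, they imply

$$r^2:=\sum_{i=1}^N(a_i-\sigma a_{i-1})^2=\varepsilon\Big(\frac{a_N^2}4-u^3\Big).\tag{3.4}$$

Let $\varepsilon=1$. We first check that points of the cone with $us\neq0$ are 2-regular. Suppose that a nontrivial combination of the three gradients vanishes. The derivatives in $u$ and $s$ force its coefficients to be proportional to $(\sigma^2,-2\sigma,1)$. Then $a$ is a critical point of the form $r^2-a_N^2/4$, with $\sigma$ fixed. This form is nondegenerate, since the $N+1$ linear forms $a_i-\sigma a_{i-1}$ and $a_N$ are independent for $\sigma\neq0$. Hence $a=0$, contradicting $u\ne0$.

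On the cone, $s=0$ forces $a$ onto the first coordinate axis, and $u=0$ forces it onto the last. Write the equations of the cone as $\Gamma(a)=(u,s)(u,s)^T$, where $\Gamma(a)$ is a symmetric $2\times2$ matrix. Its trace is positive for $a\ne0$. So $(u,s)$ exists exactly when $\det\Gamma(a)=0$, and it then depends continuously on $a$, up to sign.

For $\lambda>0$, the determinant is negative at $(1,\lambda,\dots,\lambda^N)$ and positive at $(1,0,\dots,0,\lambda)$. Normalize these two vectors. The open segment between them contains a zero of the determinant. All its coordinates are positive, so $us>0$ there. As $\lambda\to0$ and $\lambda\to\infty$, these zeros tend to the first and the last coordinate vector. Using homogeneity and the symmetries $a\mapsto-a$ and $(u,s)\mapsto-(u,s)$, we obtain (1.2).

Now take a solution with small $u>0$. If $\sigma^2\le1/2$, the Cauchy–Schwarz inequality and $|a_0|\le u$ give $|a_N|\le|\sigma|^Nu+\sqrt2\,r$. By (3.4),

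$$u^3=\frac{a_N^2}4-r^2\le\frac12\sigma^{2N}u^2.$$

Therefore

$$|s|\ge u^{1+1/(2N)},\tag{3.5}$$

and this also holds for small $u$ when $\sigma^2>1/2$. The direction with $u=a_0=1$ and all other coordinates zero proves the assertion about $\beta$.

Let $\varepsilon=-1$. At a point of the cone with $u\ne0$, identity (3.4) without its cubic term gives $r=a_N=0$. As $a\ne0$, this forces $\sigma=0$. So the cone lies in $\{us=0\}$. On the other hand, for small $\sigma>0$ and $S:=\sum_{i=0}^{N-1}\sigma^{2i}$, the full system has the solution

$$u=\frac{\sigma^{2N}}{4S},\qquad s=\sigma u,\qquad a_i=\frac{\sigma^iu}{\sqrt S}.$$

Its norm is of order $u$, and its distance to the cone is at least $s\ge u^{1+1/(2N)}$. This proves the assertion about $\alpha$.

Finally, for $d>3$, append $d-3$ equations of the form $a'^2=b'^2$, each in new variables. This preserves the lower bounds, and it preserves (1.2) when $\varepsilon=1$. The proof of Theorem 3.2 is complete. ∎

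## 4. Optimality conditions

Consider the problem of minimizing a function $f$ over $D$. The sufficient optimality condition of [7, Theorem 4.1] is

$$\langle\nabla f(z^*),h\rangle>0\qquad\forall\,h\in H\setminus\{0\}.\tag{4.1}$$

We can now say which growth rates of $f$ force this condition. We say that $f$ has *growth of order* $\omega$ if, for some $c>0$,

$$f(z)\ge f(z^*)+c\|z-z^*\|^\omega\qquad\text{for all }z\in D\text{ near }z^*.$$

**Theorem 4.1.** *Let $f$ be $C^2$ and $g$ be $C^3$ near $z^*$, and assume (1.2).*

1. *If $d\le2$ and $1\le\omega<\beta$, then growth of order $\omega$ is equivalent to (4.1).*
2. *With $I_0$ unrestricted, this equivalence can fail for $(d,\omega)=(0,2)$, $(1,3/2)$ and $(2,7/6)$. For each $d\ge3$, it can fail for any $\omega>1$.*

*Proof.* Suppose that (4.1) holds. As $H$ is a closed cone, $\langle\nabla f(z^*),h\rangle\gtrsim\|h\|$ on $H$. Estimate (1.3) then gives growth of order one, and hence of every larger order.

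Conversely, suppose that $\langle\nabla f(z^*),h\rangle\le0$ for a unit vector $h\in H$. Theorem 3.1 gives feasible points $z_t=z^*+th+O(t^\beta)$. Since $\beta\le2$, we have $f(z_t)-f(z^*)\le Mt^\beta$. This excludes growth of any order below $\beta$.

We turn to the second assertion. For $d=0$, use the example in the proof of Theorem 3.2 with $f=\|z-z^*\|^2$.

For $d=1$, take $a^2-b^2=u^3$ with $a,u\ge0$, and $f=a$. The 2-regular directions, given by $a=|b|>0$ and $u>0$, are dense in the cone. On the feasible set, $a\ge\max\{|b|,u^{3/2}\}$. This is growth of order $3/2$.

For $d=2$, add the restrictions $u,a\ge0$ to Example 3.2, and take $f=a+v$. At points of the cone with $s\ne0$, we have $a,b>0$, so $u$ can be made positive by increasing $u$ and $a$ together. Points with $s=0$ and $u,a>0$ are approximated by (3.3), and the other points with $s=0$ are limits of these. So (1.2) still holds. On the feasible set, $|b|,|s|\le v$ and $a\ge u^{7/6}$. This is growth of order $7/6$.

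For $d=3$, add the restrictions $u,s\ge0$ to Example 3.3 with $\varepsilon=1$, and take $f=s$. The approximating directions constructed there can be chosen with $u,s>0$, so (1.2) still holds. On the feasible set, $\|a\|\lesssim u+s$. Thus (3.5) gives growth of order $1+1/(2N)$, which is at most $\omega$ for large $N$. For $d>3$, append equations $a'^2=b'^2$ with $a'\ge0$, and add each $a'$ to the objective.

In every case, $\nabla f(z^*)$ vanishes on a nonzero direction of $H$, so (4.1) fails. ∎

We close by showing that Theorem 3.1 cannot be obtained from an error bound for $D$, even when $d=0$.

**Example 4.1.** Let $x=(a,b)$ and $m=5$. Write $s:=y_4-1$ and $u:=y_5-1$, and define

$$g_1=y_1-a,\qquad g_2=y_2-b,\qquad g_3=y_3-(2y_1-a)+s,\qquad g_4=s-u^2,$$

$$g_5=(2y_1-a)+(2y_2-b)-2y_3+e^{-1/u^2},$$

where the last term is zero at $u=0$. Take $x^*=0$ and $y^*=(0,0,0,1,1)$. Then $g$ is $C^\infty$ and $d=0$.

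The first three complementarity conditions say that

$$2y_1-a=|a|,\qquad2y_2-b=|b|,\qquad y_3=\max\{|a|-s,0\}.$$

The cone $H$ is given by these relations together with $s=0$ and $|a|=|b|$. Its directions with $a\ne0$ satisfy (3.2). Hence (1.2) holds, and both (1.3) and (1.4) hold with exponent two.

However, feasible points near $z^*$ with $u\ne0$ must have $y_3>0$, and so $|a|>u^2$. Consider the point with $a=b=y_1=y_2=y_3=0$, $u=t$ and $s=t^2$. Its distance to $D$ is at least a constant times $t^2$, while it violates the constraints by only $O(e^{-1/t^2})$. Thus no Hölder error bound holds for $D$ at $z^*$.
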